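\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Hel}{Hel}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\Sk}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\wh}{\widehat}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Testing the heteroskedastic transformation model when location and scale have arbitrarily low smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The characteristic function test for the heteroskedastic transformation model has a known null limit when the location and scale functions have smoothness above $p/2$, where $p$ is the number of covariates, and an asymptotically linear estimator of the transformation parameter is supplied. For each $k\ge1$ we construct a corrected statistic that has a weighted chi-square null limit when these functions are fitted at rate $o(n^{-1/(2k+2)})$. This covers every H\"older exponent $s>0$ in every dimension. No preliminary estimator of the transformation is needed, a multiplier bootstrap is valid, and the test is consistent against fixed alternatives. For a given transformation it also detects all alternatives at distance $n^{-1/2}$, except those that move the conditional error density within an explicit finite-dimensional space. This loss cannot be reduced. If $s<p/2$ and $p/(2s)$ is not an integer, the test with $k=\lfloor p/(2s)\rfloor$ detects exactly the directions that some valid test can detect uniformly over the H\"older class.
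\end{abstract}

\section{Introduction}

Transforming the response, as in \citet{box}, is a standard way to bring regression data closer to a simple model. We study goodness-of-fit tests for
\begin{equation}\label{model}
\T_{\vt_0}(Y)=m(X)+\sigma(X)\eps .
\end{equation}
Here $\{\T_\vt:\vt\in\Theta\}$, $\Theta\subset\R^q$, is a given family of increasing transformations, and the standardized error $\eps$ is independent of $X\in\R^p$. The parameter $\vt_0$, the functions $m$ and $\sigma$, and the law of $\eps$ are unknown.

For an untransformed response, tests based on the dependence between residuals and covariates were given by \citet{einmahl} and \citet{hlavka}. \citet{neumeyer} treated \eqref{model} through distribution functions, and \citet{hmnp} treated the homoskedastic case through characteristic functions (CFs). Our starting point is Theorem~1 of \citet{hmp}, by which a CF statistic for \eqref{model} converges under the null hypothesis to the squared norm of a Gaussian process. That theorem requires $m$ and $\sigma$ to have smoothness above $p/2$. It also requires a smooth design density and an asymptotically linear estimator of $\vt_0$. The closest later result that we know is due to \citet{wornbard}. For a location model without transformation they debias the statistic to first order, allow general regression fits, and justify a bootstrap. Their fits must converge at rate $o_P(n^{-1/4})$, which over a H\"older class again means $s>p/2$. \citet{escanciano} gives first-order orthogonal kernel tests of conditional moment restrictions. For quadratic functionals of regression functions, higher-order influence functions can lower the threshold for $\sqrt n$-inference to $p/4$, but no further \citep{robins08,robins09}.

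We show that the null limit theory for \eqref{model} has no such threshold once the statistic is suitably corrected. Theorems~\ref{thm:null} and~\ref{thm:fits} give a limit of the same form as that of \citet{hmp} for every $s>0$ and every $p$. They need neither a smooth design density nor a given estimator of $\vt_0$. What changes as $s$ decreases is the set of detectable $n^{-1/2}$-alternatives, and Corollary~\ref{cor} identifies that set.

Several ingredients are borrowed. Removing nuisance derivatives up to order $k$, and the resulting rate $n^{-1/(2k+2)}$, are familiar from \citet{waterman}, \citet{mackey}, \citet{bjw} and \citet{bjnw}. The expansion in a small perturbation of the data is that of \citet{chesher}, and \citet{evdokimov} treat its coefficients as free parameters. The projection of \citet{bjw} uses a known likelihood with linearly independent derivatives. Here the error law is unknown and the derivatives may be linearly dependent, as they are for normal errors. We deal with both problems by a penalty that depends on the order of the derivative. We also use minimum distance from independence \citep{linton}, added terms that are negligible under the null \citep{fan}, and the generalized jackknife \citep{schucany}. The lower bound combines moment matching, as in \citet{wang}, with mixtures over cells, as in \citet{robins09}.

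Section~2 defines the statistic and Section~3 states the limit theorems and the lower bound. Section~4 covers computation and the bootstrap. Examples follow in Section~5 and conclusions in Section~6. The Appendix contains the assumptions and the proofs.

\section{Null hypothesis and test statistics}

Let $m_\vt(X)$ and $\sigma^2_\vt(X)>0$ be the conditional mean and variance of $\T_\vt(Y)$, and put $\eps_\vt=\{\T_\vt(Y)-m_\vt(X)\}/\sigma_\vt(X)$. The hypothesis is
\[
\mathcal H_0:\quad \eps_{\vt_0}\text{ is independent of $X$ for some }\vt_0\in\Theta .
\]
We observe independent copies $(Y_l,X_l)$, $l=1,\dots,n$, of $(Y,X)$. A further $n_0=O(n)$ copies form a training sample. The fits of Section~3 need only $n_0=o(n)$.

Let $W(t_1,t_2)=w_1(t_1)w_2(t_2)$, with positive symmetric densities $w_1$ on $\R$ and $w_2$ on $\R^p$. We work in the real Hilbert spaces $\HH_1=L_2(w_1)$, $\HH_2=L_2(w_2)$ and $\HH=L_2(W)=\HH_1\otimes\HH_2$. Define unit vectors $\phi(e)\in\HH_1$ and $\psi(x)\in\HH_2$ by
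\[
\phi(e)(t_1)=\cos(t_1e)+\sin(t_1e),\qquad \psi(x)(t_2)=\cos(t_2^\top x)+\sin(t_2^\top x).
\]
Put $\psi_c=\psi-\E\psi(X)$ and $G(\vt)=\E\{\phi(\eps_\vt)\otimes\psi_c(X)\}$. If $\varphi$ denotes a CF, the symmetry of the weights gives
\[
\|G(\vt)\|^2=\iint|\varphi_{\eps_\vt,X}(t_1,t_2)-\varphi_{\eps_\vt}(t_1)\varphi_X(t_2)|^2W(t_1,t_2)\,dt_1\,dt_2 .
\]
Thus $\mathcal H_0$ holds if and only if $G$ has a zero.

From the training sample we compute fits $\wh m_{\nu,\vt}$ and $\wh\sigma_{\nu,\vt}>0$ for $\nu=1,\dots,N$. They carry fixed real weights $a_\nu$ with $\sum_\nu a_\nu=1$. The basic case is $N=1$; several fits will be used to reach the smallest possible $k$. Put
\begin{gather*}
e_{\nu,\vt}(y,x)=\frac{\T_\vt(y)-\wh m_{\nu,\vt}(x)}{\wh\sigma_{\nu,\vt}(x)},\qquad
\wh\phi_l(\vt)=\sum_\nu a_\nu\phi\{e_{\nu,\vt}(Y_l,X_l)\},\\
\wh G(\vt)=\frac1n\sum_{l=1}^n\wh\phi_l(\vt)\otimes\{\psi(X_l)-\bar\psi\},\qquad \bar\psi=\frac1n\sum_{l=1}^n\psi(X_l).
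\end{gather*}
For $N=1$, the quantity $n\|\wh G(\vt)\|^2$ is the criterion of \citet{hmp}, computed from out-of-sample residuals.

To motivate the correction, note that under \eqref{model}
\begin{equation}\label{uv}
e_{\nu,\vt_0}=\eps+u_\nu(X)\eps+v_\nu(X),\qquad
u_\nu=\frac{\sigma}{\wh\sigma_{\nu,\vt_0}}-1,\qquad v_\nu=\frac{m-\wh m_{\nu,\vt_0}}{\wh\sigma_{\nu,\vt_0}}.
\end{equation}
Expand the conditional mean of $\phi(e_{\nu,\vt_0})$ in powers of $u_\nu$ and $v_\nu$. The coefficient of $u_\nu^iv_\nu^{j-i}$ is a multiple of
\[
d_{ij}=\E g_{ij}(\eps),\qquad g_{ij}(e)=e^i\phi^{(j)}(e).
\]
These vectors do not depend on $X$. Up to any given order, therefore, the bias lies in a fixed finite-dimensional space of functions of $t_1$, however rough $u_\nu$ and $v_\nu$ are. We estimate $d_{ij}$ by
\[
\wh d_{ij}(\vt)=\frac1n\sum_{l=1}^n\sum_\nu a_\nu g_{ij}\{e_{\nu,\vt}(Y_l,X_l)\}.
\]

Fix $k\ge1$. Put $\tau=n^{-1/(2k+2)}$ and $J_r=\{(i,j):1\le j\le r,\ 0\le i\le j\}$. For $g\in\HH$ and $0\le r\le k$ let
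\begin{equation}\label{Q}
Q_r(g;\vt)=\min_{c_{ij}\in\HH_2}\Big\{\Big\|g-\sum_{(i,j)\in J_r}\tau^{j-r-1}\,\wh d_{ij}(\vt)\otimes c_{ij}\Big\|^2+\sum_{(i,j)\in J_r}\|c_{ij}\|^2\Big\},
\end{equation}
so that $Q_0(g;\vt)=\|g\|^2$. Our statistics are
\begin{equation}\label{stat}
\Delta_{n,k}(\vt)=\sum_{r=0}^k\tau^{-2(r+1)}Q_r\{\wh G(\vt);\vt\},\qquad
\Delta_{n,k}=\min_{\vt\in\Theta}\Delta_{n,k}(\vt),
\end{equation}
and $\wh\vt$ denotes a measurable minimizer. The term $r=k$ has the usual factor $n$ and determines the null limit. The term $r=0$ makes the test consistent. The terms in between force $\wh\vt$ towards $\vt_0$, each by a further factor $\tau$.

\section{Theoretical results}

Assumptions (A.1)--(A.8) are listed in the Appendix. For a single fit, the main one, (A.3), holds if
\begin{equation}\label{rate}
\|u_1\|_{L_{k+1}(P_X)}+\|v_1\|_{L_{k+1}(P_X)}=o_P(n^{-1/(2k+2)}),
\end{equation}
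and then only $\E|\eps|^{k+1}<\infty$ is needed in (A.2).

Let $V_r\subset\HH_1$ be the span of $\{d_{ij}:(i,j)\in J_r\}$. Let $\Pi_r$ be the orthogonal projection onto $V_r^\perp$, acting on $\HH$ through the first factor. Put $\Gamma=\partial G(\vt_0):\R^q\to\HH$, and let $\Pi_*$ be $\Pi_k$ minus the orthogonal projection onto the range of $\Pi_k\Gamma$. Finally let
\[
\xi_l=\{\phi(\eps_l)-\E\phi(\eps)\}\otimes\psi_c(X_l),\qquad Z_n=n^{-1/2}\sum_{l=1}^n\xi_l,
\]
and let $Z$ be a centered Gaussian element of $\HH$ with the covariance of $\xi_1$.

\begin{thm}\label{thm:null}
Let $k\ge1$ and assume (A.1)--(A.3).
\begin{itemize}
\item[(a)] As $n\to\infty$,
\[
\Delta_{n,k}(\vt_0)=\|\Pi_kZ_n\|^2+o_P(1)\stackrel d\to\iint|(\Pi_kZ)(t_1,t_2)|^2W(t_1,t_2)\,dt_1\,dt_2 .
\]
In this part $m$ and $\sigma$ may depend on $n$.
\item[(b)] If (A.4) and (A.5) also hold, then $\wh\vt-\vt_0=O_P(n^{-1/2})$ and
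\[
\Delta_{n,k}=\|\Pi_*Z_n\|^2+o_P(1)\stackrel d\to\iint|(\Pi_*Z)(t_1,t_2)|^2W(t_1,t_2)\,dt_1\,dt_2 .
\]
\end{itemize}
\end{thm}

Both limits are weighted sums of independent $\chi_1^2$ variables. The process $Z$ is the one that would arise if the errors were observed, so the limits do not depend on the fitting method. Neither $X$ nor $\eps$ needs a density, and the $d_{ij}$ may be linearly dependent.

We turn to alternatives. Call $b\in L_2(P_X\otimes P_\eps)$ a \emph{direction} if $\E(b\mid X)=\E(b\mid\eps)=0$. In a local alternative with direction $b$, both samples are generated by \eqref{model}, but $(X,\eps)$ has law
\begin{equation}\label{local}
(1+n^{-1/2}b_n)\,d(P_X\otimes P_\eps),\qquad \E(b_n\mid X)=0,\quad b_n\to b\ \text{ in }L_2 .
\end{equation}
Expectations involving $b$ or $b_n$ refer to $P_X\otimes P_\eps$. When $\eps$ has a density $f$ satisfying (A.8), put
\begin{gather*}
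b_{ij}(e)=\frac{(-1)^j}{f(e)}\frac{d^j}{de^j}\{e^if(e)\},\\
\Sk_k=\big\{b\in L_2:\ b(x,\cdot)\in\operatorname{span}\{b_{ij}:(i,j)\in J_k\}\text{ for almost every }x\big\}.
\end{gather*}

\begin{thm}\label{thm:alt}
\begin{itemize}
\item[(a)] If $\mathcal H_0$ is false and (A.1) and (A.4) hold, then $\Delta_{n,k}\to\infty$ in probability.
\item[(b)] Let the assumptions of the respective part of Theorem~\ref{thm:null} hold under the null, and put $D_b=\E\{b(X_1,\eps_1)\xi_1\}$. Under \eqref{local},
\[
\Delta_{n,k}(\vt_0)\stackrel d\to\|\Pi_k(Z+D_b)\|^2,\qquad \Delta_{n,k}\stackrel d\to\|\Pi_*(Z+D_b)\|^2 .
\]
If (A.8) holds, then $\Pi_kD_b=0$ if and only if $b\in\Sk_k$.
\end{itemize}
\end{thm}

Since $\Pi_k-\Pi_*$ has rank $q$, estimating $\vt_0$ loses at most $q$ further dimensions of directions.

The spaces $\Sk_k$ increase with $k$, so $k$ should be as small as the smoothness allows. For $s>0$ and $L>1$, let $\F(s,L)$ be the set of pairs $(m,\sigma)$ on $[0,1]^p$ with $\|m\|_{C^s}\le L$, $\|\sigma\|_{C^s}\le L$ and $\sigma\ge1/L$. The norm is the maximum of the suprema of the derivatives of order less than $s$ and of the H\"older constants, with exponent $s+1-\lceil s\rceil$, of the highest ones.

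Suppose that $k+1>p/(2s)$. Choose $\gamma\in(0,1)$ with $(1-\gamma)s/p>1/(2k+2)$ and an integer $K\ge k$ with $K+1>4/(3\gamma)$. Put
\[
h^{-1}=\lceil n^{(1-\gamma)/p}\rceil,\qquad n_1=\lceil n^{3\gamma/4}\rceil,\qquad n_0=\lceil n^{1-\gamma/8}\rceil .
\]
Divide $[0,1]^p$ into cubes of side $h$. In each cube, split the first $Kn_1$ training observations into $K$ consecutive groups of size $n_1$. In each group, fit polynomials of degree $\lceil s\rceil-1$ to $\T_\vt(Y)$ and $\T_\vt(Y)^2$ by least squares. Set a fit to zero if the cube has too few observations, or if the averaged Gram matrix of the monomials, in coordinates rescaled to the unit cube, has an eigenvalue below $1/n$.

Let $(\wh m_{\nu,\vt},\wh\mu_{\nu,\vt})$ be the average of the first $\nu$ fits. Fix a smooth function $\omega\ge1$ that is constant on $(-\infty,0]$ and equals the identity on $[2,\infty)$. Take $N=K$ and
\begin{equation}\label{fits}
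\wh\sigma^2_{\nu,\vt}=n^{-1}\omega\{n(\wh\mu_{\nu,\vt}-\wh m_{\nu,\vt}^2)\},\qquad a_\nu=\frac{(-1)^{K-\nu}\nu^K}{\nu!\,(K-\nu)!}.
\end{equation}
These weights extrapolate to $\nu=\infty$. They remove the bias that the variance of the fits would cause, which permits very small cubes.

\begin{thm}\label{thm:fits}
Let $s>0$, $k\ge1$ and $k+1>p/(2s)$, and assume (A.6).
\begin{itemize}
\item[(a)] If \eqref{model} holds and $\eps$ has moments of all orders, the fits \eqref{fits} satisfy (A.3) along every sequence of pairs $(m,\sigma)$ in $\F(s,L)$.
\item[(b)] Under (A.7) they satisfy (A.4), whether or not $\mathcal H_0$ is true.
\end{itemize}
\end{thm}

The next result shows that every test must lose the directions in $\Sk_k$.

\begin{thm}\label{thm:lower}
Let $X$ have a bounded density on $[0,1]^p$, let $\T_{\vt_0}$ map onto $\R$, let $k\ge1$, and assume (A.8). Let $\F_n$ be either
\begin{itemize}
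\item[(i)] the class $\F(s,L)$, where $k<p/(2s)$; or
\item[(ii)] the set of $(m,\sigma)$ with $|m-m_0|\le\delta_n\sigma_0$ and $|\sigma-\sigma_0|\le\delta_n\sigma_0$, where $m_0$ and $\sigma_0>0$ are given functions, $\delta_n\to0$ and $n^{1/(2k)}\delta_n\to\infty$.
\end{itemize}
Consider tests based on $n+o(n)$ observations, which may use $\vt_0$, $P_X$ and $P_\eps$. Suppose that $\limsup_n\sup_{\F_n}\Prob(\text{reject})\le\alpha$ when $\eps$ and $X$ are independent. Then, under \eqref{local},
\[
\limsup_{n\to\infty}\ \inf_{(m,\sigma)\in\F_n}\Prob(\text{reject})\le\alpha+\frac12\inf_{b^\circ\in\Sk_k}\|b-b^\circ\|_{L_2}.
\]
\end{thm}

Case (ii), applied with $k+1$, shows that the exponent in \eqref{rate} is sharp. If nothing is known about $m$ and $\sigma$ beyond fits of accuracy $\delta_n\gg n^{-1/(2k+2)}$, then all of $\Sk_{k+1}$ is lost.

\section{Computations and resampling}

\subsection{Computations}

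Let $I_1$ and $I_2$ be the CFs of $w_1$ and $w_2$. Then
\[
\langle\phi^{(j)}(e),\phi^{(j')}(e')\rangle=(-1)^{j'}I_1^{(j+j')}(e-e'),\qquad\langle\psi(x),\psi(x')\rangle=I_2(x-x'),
\]
so all inner products below are explicit, for instance with normal weights. Fix $\vt$. Let $\mathbf K$ be the Gram matrix of the $\wh\phi_l$, and $\mathbf L$ that of the $\psi(X_l)-\bar\psi$. Let $\mathbf S_r$ be the Gram matrix of the $r(r+3)/2$ vectors $\tau^{j-r-1}\wh d_{ij}$, and let the $l$th row of $\mathbf P_r$ contain their inner products with $\wh\phi_l$. Solving the ridge problem \eqref{Q} gives
\[
Q_r(\wh G;\vt)=n^{-2}\operatorname{tr}\big[\{\mathbf K-\mathbf P_r(\mathbf I+\mathbf S_r)^{-1}\mathbf P_r^\top\}\mathbf L\big].
\]
Given the residuals, one evaluation of $\Delta_{n,k}(\vt)$ takes $O(n^2)$ operations.

\subsection{Resampling}

Critical values are obtained without refitting the model.
\begin{enumerate}
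\item Put $\wh\xi_l(\vt)=\{\wh\phi_l(\vt)-n^{-1}\sum_{l'}\wh\phi_{l'}(\vt)\}\otimes\{\psi(X_l)-\bar\psi\}$.
\item Draw independent standard normal $U_1,\dots,U_n$ and put $Z^*(\vt)=n^{-1/2}\sum_lU_l\wh\xi_l(\vt)$.
\item Let $c^*(\vt)$ and $c^*$ be the conditional $(1-\alpha)$-quantiles, given the data, of
\[
Q_k\{Z^*(\vt);\vt\}\qquad\text{and}\qquad\min_{\theta\in\R^q}Q_k\{Z^*(\wh\vt)+\partial\wh G(\wh\vt)\theta;\wh\vt\}.
\]
\end{enumerate}
Test I rejects if $\Delta_{n,k}>c^*$. Test II rejects if $\Delta_{n,k}(\vt)>c^*(\vt)$ for every $\vt\in\Theta$.

\begin{thm}\label{thm:boot}
Let $0<\alpha<1$.
\begin{itemize}
\item[(a)] Under (A.1)--(A.5), the rejection probability of Test I tends to $\alpha$.
\item[(b)] Under (A.1)--(A.3) alone, the rejection probability of Test II is at most $\alpha+o(1)$. It tends to $\alpha$ if $\Theta=\{\vt_0\}$.
\item[(c)] In the setting of Theorem~\ref{thm:alt}(a), both tests reject with probability tending to one.
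\item[(d)] In the setting of Theorem~\ref{thm:alt}(b), the limiting power of Test I exceeds $\alpha$ if and only if $\Pi_*D_b\ne0$. For Test II with $\Theta=\{\vt_0\}$ the condition is $\Pi_kD_b\neq0$.
\end{itemize}
\end{thm}

The statements on Test II in (b) and (d) allow $m$ and $\sigma$ to depend on $n$. This leads to the following optimality property.

\begin{cor}\label{cor}
Let $\Theta=\{\vt_0\}$, with $\T_{\vt_0}$ onto $\R$. Assume (A.1), (A.6) and (A.8), and let $\eps$ have moments of all orders. Suppose that $s<p/2$ and that $p/(2s)$ is not an integer, and put $k=\lfloor p/(2s)\rfloor$. Then Test II with the fits \eqref{fits} has asymptotic level $\alpha$ uniformly over $\F(s,L)$. For a local alternative \eqref{local}, the following are equivalent:
\begin{itemize}
\item[(i)] some sequence of tests of uniform asymptotic level $\alpha$ over $\F(s,L)$, based on $n+o(n)$ observations, satisfies $\liminf_n\inf_{\F(s,L)}\Prob(\text{reject})>\alpha$;
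\item[(ii)] Test II satisfies this inequality;
\item[(iii)] $b\notin\Sk_k$.
\end{itemize}
\end{cor}

\section{Illustrative examples}

\subsubsection*{Normal errors}
Here $b_{ij}$ is a centered polynomial of exact degree $i+j$, and these degrees run through $1,\dots,2k$. A direction therefore belongs to $\Sk_k$ exactly when $b(x,\cdot)$ is a polynomial of degree at most $2k$ for almost every $x$. In particular, for a given transformation, \emph{every nonzero bounded direction is detected at rate $n^{-1/2}$, for every $s>0$ and every $p$}. In contrast, the skewness directions $a(x)(e^3-3e)$ belong to $\Sk_2$, and no valid test detects them uniformly when $s<p/4$.

This also shows that some correction of the original statistic is necessary. For known $\vt_0$, the limit of \citet{hmp} comes from a linear expansion whose summands differ from $\xi_l$ by terms that are quadratic in $\eps_l$. Such terms are orthogonal to skewness directions, whereas $\xi_l$ is not. If that expansion held uniformly over $\F(s,L)$, it would give a valid test with power in those directions. For $s<p/4$, Theorem~\ref{thm:lower} excludes this, whatever estimators of $m$ and $\sigma$ are used.

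\subsubsection*{The Yeo--Johnson family}
The transformations of \citet{yeo} satisfy $\T_\vt(0)=0$ and $\T_\vt'(y)=\exp\{(\vt-1)\operatorname{sgn}(y)\log(1+|y|)\}$. Let $\vt_0\in[0,2]$ be interior to a compact interval $\Theta$. Let $\eps$ be normal, assume (A.6), and let $(m,\sigma)\in\F(s,L)$ with $m/\sigma$ not constant. We check (A.7) and (A.5), so that Theorem~\ref{thm:null}(b) applies for every $s>0$.

Assumption (A.7) holds because $|\T_{\vt_0}^{-1}(z)|\le e^{|z|}$, while $\T_\vt(y)$ and its $\vt$-derivatives grow polynomially in $y$. Let $R$ be the $\vt$-derivative of $\T_\vt\circ\T_{\vt_0}^{-1}$ at $\vt_0$. Then $(\T_\vt\circ\T_{\vt_0}^{-1})'=\exp\{(\vt-\vt_0)R'\}$, and
\[
R'(z)=z-\tfrac12\vt_0z^2+O(z^3)\quad(z\downarrow0),\qquad R'(z)=z+\tfrac12(2-\vt_0)z^2+O(z^3)\quad(z\uparrow0).
\]
Hence $R$ is smooth except at zero, where its third derivative jumps. The same is true of $\T_\vt\circ\T_{\vt_0}^{-1}$ for $\vt\ne\vt_0$.

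Given $X=x$ and $\vt\neq\vt_0$, the variable $\eps_\vt$ is thus a continuous increasing function of $\eps$ whose only singular point is $-m(x)/\sigma(x)$. If $G(\vt)=0$, these functions produce the same law for almost all $x$, and so they coincide. Then $m/\sigma$ is constant, a contradiction.

Next, $\Gamma=\E\{\dot\eps_X(\eps)\phi'(\eps)\otimes\psi_c(X)\}$, where $\dot\eps_x(e)$ is $R\{m(x)+\sigma(x)e\}/\sigma(x)$ plus an affine function of $e$. By integration by parts, each element of $V_k$ has the form $\E\{P(\eps)\phi'(\eps)\}$ for a polynomial $P$. If $\Pi_k\Gamma=0$, uniqueness of Fourier transforms shows that $\dot\eps_x-\dot\eps_{x'}$ is a polynomial for almost all $(x,x')$. The singular points must again coincide, which gives the same contradiction.

\subsubsection*{An unidentified transformation}
Let $Y=a(X)U$, with $a>0$ and $U$ lognormal and independent of $X$. Then $Y^\vt=a(X)^\vt U^\vt$ and $\log Y=\log a(X)+\log U$, so every Box--Cox transformation yields \eqref{model}. The parameter is not identified. Theorem~\ref{thm:boot}(b) still applies, because it makes assumptions at only one value of $\vt$.

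\section{Conclusions}

After the correction \eqref{stat}, the CF test for \eqref{model} has a weighted chi-square null limit and a valid bootstrap at every positive H\"older smoothness. In the setting of Corollary~\ref{cor}, it retains $n^{-1/2}$-power in every direction in which any valid test can.

Our assumptions are not weaker than those of \citet{hmp} in every respect. We use a training sample, two derivatives in $\vt$, and more moments when $s$ is small. A lower bound on $s$ must be chosen. Uniformity is proved over $(m,\sigma)$, for fixed laws of $X$ and $\eps$. When $p/(2s)$ is an integer $k\ge2$, we do not decide whether directions in $\Sk_k\setminus\Sk_{k-1}$ are detectable. Finally, the results are asymptotic. We report no simulations, and convergence may be slow for large $k$.

\section{Appendix}

\subsection{Assumptions}

We write $\E_0$ for expectation over a new observation with the training sample held fixed, and $\|\cdot\|_r$ for the corresponding $L_r$ norm. The symbol $\partial$ without a subscript denotes differentiation in $\vt$. With $u_\nu$ and $v_\nu$ as in \eqref{uv}, put
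\[
M_{ij}(x)=\frac1{i!\,(j-i)!}\sum_\nu a_\nu u_\nu(x)^iv_\nu(x)^{j-i}.
\]

\begin{itemize}
\item[(A.1)] The weights $w_1$ and $w_2$ are positive symmetric probability densities, and $w_1$ has moments of all orders.

\item[(A.2)] Model \eqref{model} holds, and $\E|\eps|^{K+1}<\infty$ for an integer $K\ge k$. The law of $(X,\eps)$ does not depend on $n$, $X$ is not constant, and $\eps$ has infinite support.

\item[(A.3)] For the same $K$:
\begin{itemize}
\item[(i)] $\|u_\nu\|_{K+1}+\|v_\nu\|_{K+1}=o_P(n^{-1/(2K+2)})$ for each $\nu$;
\item[(ii)] $|\E_0M_{ij}(X)|+\|\E_0\{M_{ij}(X)\psi(X)\}\|=o_P(\tau^{\min(j,k+1)})$ for $(i,j)\in J_K$.
\end{itemize}

\item[(A.4)] The law of $(Y,X)$ does not depend on $n$, and $\Theta$ is compact and convex. Each $e_{\nu,\vt}(y,x)$ is twice continuously differentiable in $\vt$, with
\[
\Big\|\sup_\vt\big(|e_{\nu,\vt}|+|\partial e_{\nu,\vt}|+|\partial^2e_{\nu,\vt}|\big)\Big\|_{k+1}=O_P(1).
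\]
Also $\|e_{\nu,\vt}-\eps_\vt\|_1=o_P(1)$ for every $\vt$.

\item[(A.5)] The point $\vt_0$ is interior to $\Theta$ and is the only zero of $G$. The derivative $\Gamma$ exists, and $\Pi_k\Gamma$ is injective.

\item[(A.6)] $X$ takes values in $[0,1]^p$ and has a density that is bounded away from zero and infinity there.

\item[(A.7)] The law of $(Y,X)$ is fixed, $\Theta$ is compact and convex, and $\T_\vt(y)$ is twice continuously differentiable in $\vt$. The envelope $\Lambda=\sup_\vt(|\T_\vt|+|\partial\T_\vt|+|\partial^2\T_\vt|)$ satisfies $\sup_x\E\{\Lambda(Y)^r\mid X=x\}<\infty$ for every $r\ge1$. The functions $m_\vt(x)$ and $\sigma_\vt(x)>0$ are continuous on $\Theta\times[0,1]^p$.

\item[(A.8)] $\eps$ has a positive density $f$ with $k+1$ continuous derivatives. Let $f_{(u,v)}$ be the density of $(1+u)\eps+v$. For $(u,v)$ ranging over some neighborhood of zero, let $f_-(e)$ be the infimum of $f_{(u,v)}(e)$, and let $f_+(e)$ be the supremum of $|\partial_u^i\partial_v^{j-i}f_{(u,v)}(e)|$, taken also over $0\le i\le j\le k+1$. Then $\int f_+^2/f_-<\infty$.
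\end{itemize}

\noindent Comments on the assumptions:
\begin{itemize}
\item If $K=k$, then (A.3)(ii) follows from (A.3)(i) by H\"older's inequality. This gives \eqref{rate}.
\item No rate is required of the fits at any $\vt\ne\vt_0$.
\item Assumption (A.8) holds for the normal, logistic and Student densities. It is not used for the null limit.
\end{itemize}

\subsection{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. For a linear map $B:\R^d\to\HH_1$, we also write $B$ for $B\otimes I:\HH_2^d\to\HH$, which has the same operator norm. Put
\[
|g|_B^2=\min_{z\in\HH_2^d}\big(\|g-Bz\|^2+\|z\|^2\big)=\langle g,(I+BB^*)^{-1}g\rangle .
\]
This defines a norm with $|g|_B\le\|g\|$. Let $B_r$ have columns $\tau^{j-r-1}d_{ij}$, $(i,j)\in J_r$, and define $\wh B_r(\vt)$ in the same way from the $\wh d_{ij}(\vt)$. Then $Q_r(g;\vt)=|g|^2_{\wh B_r(\vt)}$. Note that $\tau^{k+1}=n^{-1/2}$.

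\begin{proof}[Proof of Theorem~\ref{thm:null}]
(a) Lemma~\ref{lem:exp} below gives, for $0\le r\le k$,
\begin{gather}
\wh B_r(\vt_0)=B_r(I+A_r)+E_r,\qquad\|A_r\|+\|E_r\|=o_P(1),\label{Bexp}\\
\wh G(\vt_0)=R_n+n^{-1/2}Z_n+o_P(n^{-1/2}),\qquad R_n=\sum_{(i,j)\in J_k}d_{ij}\otimes c_{ij}^0,\quad \|c^0_{ij}\|=o_P(\tau^j).\label{Gexp}
\end{gather}
By \eqref{Bexp} and Lemma~\ref{lem:norm}(i),
\begin{equation}\label{equiv}
|g|_{\wh B_r(\vt_0)}=\{1+o_P(1)\}|g|_{B_r}\qquad\text{uniformly in }g.
\end{equation}
In the minimum defining $|R_n|_{B_r}$, take $z_{ij}=\tau^{r+1-j}c_{ij}^0$. This removes the terms with $j\le r$ and has $\|z\|=o_P(\tau^{r+1})$. The terms with $j>r$ have norm $o_P(\tau^{r+1})$. Hence $|R_n|_{B_r}=o_P(\tau^{r+1})$, and
\begin{equation}\label{level}
\tau^{-(r+1)}|\wh G(\vt_0)|_{B_r}=\tau^{k-r}|Z_n|_{B_r}+o_P(1).
\end{equation}
The $\xi_l$ are bounded, centered and i.i.d., so $Z_n\to Z$ in distribution in $\HH$. The right side of \eqref{level} is therefore $o_P(1)$ for $r<k$. For $r=k$ it equals $\|\Pi_kZ_n\|+o_P(1)$, by Lemma~\ref{lem:norm}(ii). This proves (a).

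(b) By (A.1), every derivative of $\phi$ is bounded in $\HH_1$. Thus (A.4) and Markov's inequality give
\[
\sup_\vt\big(\|\partial\wh G(\vt)\|+\|\partial^2\wh G(\vt)\|+\|\partial\wh d_{ij}(\vt)\|\big)=O_P(1),\qquad (i,j)\in J_k .
\]
They also give $\wh G(\vt)\to G(\vt)$ in probability for each $\vt$, by the law of large numbers. It follows that $G$ is Lipschitz and that
\begin{equation}\label{unif}
\sup_\vt\|\wh G(\vt)-G(\vt)\|=o_P(1).
\end{equation}
For fixed $\theta$, the vector $\partial\wh G(\vt_0)\theta$ is within $tO_P(1)$ of $\{\wh G(\vt_0+t\theta)-\wh G(\vt_0)\}/t$. Letting $n\to\infty$ and then $t\downarrow0$ shows that $\partial\wh G(\vt_0)\to\Gamma$ in probability. So for any random $\vt_n=\vt_0+o_P(1)$ we have $\partial\wh G(\vt_n)=\Gamma+o_P(1)$ and
\begin{align}
\wh G(\vt_n)&=\wh G(\vt_0)+\Gamma(\vt_n-\vt_0)+o_P(1)|\vt_n-\vt_0|,\label{Glin}\\
\|\wh B_r(\vt_n)-\wh B_r(\vt_0)\|&\le O_P(1)\,\tau^{-r}|\vt_n-\vt_0|.\label{Blip}
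\end{align}

Put $\eta=|\wh\vt-\vt_0|$. Since $\Delta_{n,k}\le\Delta_{n,k}(\vt_0)=O_P(1)$,
\begin{equation}\label{small}
|\wh G(\wh\vt)|_{\wh B_r(\wh\vt)}=O_P(\tau^{r+1}),\qquad 0\le r\le k .
\end{equation}
The case $r=0$, with \eqref{unif} and (A.5), gives $\eta=o_P(1)$.

Suppose that $\eta=O_P(\tau^r)$ for some $0\le r\le k$. By \eqref{Bexp} and \eqref{Blip}, $\wh B_r(\wh\vt)=B_r(I+A_r)+O_P(1)$. Lemma~\ref{lem:norm}(i) and \eqref{small} then give $|\wh G(\wh\vt)|_{B_r}=O_P(\tau^{r+1})$. The same bound holds for $\wh G(\vt_0)$ by \eqref{level}. Since $\|\Pi_kg\|\le\|\Pi_rg\|\le|g|_{B_r}$, we obtain from \eqref{Glin} and the injectivity of $\Pi_k\Gamma$ that
\[
\{c-o_P(1)\}\eta\le\|\Pi_k\{\wh G(\wh\vt)-\wh G(\vt_0)\}\|=O_P(\tau^{r+1}).
\]
By induction, $\eta=O_P(\tau^{k+1})=O_P(n^{-1/2})$.

Now let $\vt_n=\vt_0+n^{-1/2}\theta_n$ with any random $\theta_n=O_P(1)$. The right side of \eqref{Blip} is $O_P(\tau)$, so \eqref{Bexp} and \eqref{equiv} hold at $\vt_n$. By \eqref{Glin}, so does \eqref{Gexp}, with $Z_n+\Gamma\theta_n$ in place of $Z_n$. The argument for (a) gives
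\[
\Delta_{n,k}(\vt_n)=\|\Pi_k(Z_n+\Gamma\theta_n)\|^2+o_P(1).
\]
Taking $\vt_n=\wh\vt$ shows that $\Delta_{n,k}\ge\|\Pi_*Z_n\|^2+o_P(1)$. Taking $\theta_n=-(\Gamma^*\Pi_k\Gamma)^{-1}\Gamma^*\Pi_kZ_n$, for which $\vt_n\in\Theta$ with probability tending to one, gives the reverse inequality.
\end{proof}

\begin{lem}\label{lem:exp}
Under (A.1)--(A.3), relations \eqref{Bexp} and \eqref{Gexp} hold.
\end{lem}

\begin{proof}
We suppress $\vt_0$. Put $\rho_\nu=u_\nu(X)\eps+v_\nu(X)$. By independence and (A.3)(i), $\|\rho_\nu\|_{K+1}=o_P(n^{-1/(2K+2)})$. Let $0\le i\le j\le k$, and expand $g_{ij}(\eps+\rho_\nu)$ in $\rho_\nu$ to order $K-j$. The remainder has norm at most $C(1+|\eps|+|\rho_\nu|)^j|\rho_\nu|^{K+1-j}$. By H\"older's inequality, the $\E_0$-expectation of this bound is
\begin{equation}\label{rem}
o_P\big(n^{-(K+1-j)/(2K+2)}\big)=o_P(\tau^{k+1-j}),
\end{equation}
because $K\ge k$. Using independence again,
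\begin{equation}\label{taylor}
\E_0\sum_\nu a_\nu g_{ij}(e_\nu)=d_{ij}+\sum_{(i',j')\in J_{K-j}}\E\{\eps^{i'}g_{ij}^{(j')}(\eps)\}\,\E_0M_{i'j'}(X)+o_P(\tau^{k+1-j}).
\end{equation}

Let $j\ge1$. By Leibniz' rule, $e^{i'}g_{ij}^{(j')}(e)$ is a linear combination of the functions $g_{i+i'-t,\,j+j'-t}(e)$ with $0\le t\le\min(i,j')$. Hence $\E\{\eps^{i'}g_{ij}^{(j')}(\eps)\}\in V_{j+j'}$.

To pass from \eqref{taylor} to $\wh d_{ij}$, put $\beta=\min\{2,(k+1)/j\}$. Then $\E_0\|g_{ij}(e_\nu)\|^\beta=O_P(1)$. For centered i.i.d.\ variables $\zeta_l$ in a Hilbert space, symmetrization gives $\E\|\sum_{l\le n}\zeta_l\|^\beta\le2^\beta n\E\|\zeta_1\|^\beta$. Thus $\wh d_{ij}$ differs from the left side of \eqref{taylor} by $O_P(n^{1/\beta-1})$. This is $o_P(\tau^{k+1-j})$, since
\[
1-\frac1\beta=\min\Big\{\frac12,\frac{k+1-j}{k+1}\Big\}>\frac{k+1-j}{2k+2}.
\]
With (A.3)(ii) we conclude that, for $j\le r\le k$,
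\[
\wh d_{ij}=d_{ij}+\sum_{j'=1}^{r-j}y_{j'}+o_P(\tau^{r+1-j}),
\]
where $y_{j'}$ is a combination of the $d_{i''j''}$ with $1\le j''\le j+j'$ and coefficients $o_P(\tau^{j'})$. Multiply by $\tau^{j-r-1}$. The remainder becomes $o_P(1)$. The term $y_{j'}$ contributes to the column $\tau^{j''-r-1}d_{i''j''}$ of $B_r$ with coefficient $o_P(\tau^{j+j'-j''})=o_P(1)$. This proves \eqref{Bexp}.

For \eqref{Gexp}, write
\[
\wh G=n^{-1/2}Z_n+\frac1n\sum_l\{\wh\phi_l-\phi(\eps_l)\}\otimes\psi_c(X_l)-\Big\{\frac1n\sum_l\wh\phi_l-\E\phi(\eps)\Big\}\otimes\{\bar\psi-\E\psi(X)\}.
\]
The last term is $o_P(1)O_P(n^{-1/2})$. Given the training sample, the middle term has variance at most $Cn^{-1}\sum_\nu\|\rho_\nu\|_2^2=o_P(1/n)$. By the expansion of $g_{00}=\phi$ and \eqref{rem}, its mean is
\[
\sum_{(i,j)\in J_K}d_{ij}\otimes c_{ij}^0+o_P(n^{-1/2}),\qquad c_{ij}^0=\E_0\{M_{ij}(X)\psi_c(X)\}.
\]
By (A.3)(ii), $\|c^0_{ij}\|$ is $o_P(\tau^j)$ for $j\le k$ and $o_P(n^{-1/2})$ for $j>k$.
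\end{proof}

\begin{lem}\label{lem:norm}
\begin{itemize}
\item[(i)] If $B'=B(I+A)+E$, then $|g|_B\le(1+\|A\|+\|E\|)|g|_{B'}$. If moreover $\|A\|\le1/2$, then $|g|_{B'}\le(1+2\|A\|+2\|E\|)|g|_B$.
\item[(ii)] For $0\le r\le k$, $\ \|\Pi_rg\|\le|g|_{B_r}\le\|\Pi_rg\|+C\tau\|g\|$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $z$ attain the minimum for $B'$, so that $\|z\|\le|g|_{B'}$, and put $z'=(I+A)z$. Then $(g-Bz',z')=(g-B'z,z)+(Ez,Az)$, and the triangle inequality gives the first claim. For the second, apply the first to $B=B'(I+A)^{-1}-E(I+A)^{-1}$.

(ii) The lower bound holds because $\Pi_rB_r=0$. The map with columns $d_{ij}$ is fixed and has finite rank. Its pseudo-inverse gives $(I-\Pi_r)g=\sum_{J_r}d_{ij}\otimes z'_{ij}$ with $\|z'\|\le C\|g\|$. Take $z_{ij}=\tau^{r+1-j}z'_{ij}$ in the definition of $|g|_{B_r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
(a) Relation \eqref{unif} and the continuity of $G$ used only (A.1) and (A.4). Since $G$ has no zero on the compact set $\Theta$, we get $\Delta_{n,k}\ge\tau^{-2}\inf_\vt\|\wh G(\vt)\|^2\to\infty$ in probability.

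(b) We have $\sqrt n\{(1+n^{-1/2}b_n)^{1/2}-1\}\to b/2$ in $L_2$. The log-likelihood ratio of all $n+n_0=O(n)$ pairs $(X,\eps)$ is therefore
\[
n^{-1/2}\sum b(X,\eps)-\frac{n+n_0}{2n}\E b^2+o_P(1)
\]
under the null, and the alternatives are contiguous. The expansions of Theorem~\ref{thm:null} thus persist under \eqref{local}. By Le Cam's third lemma \citep[Section~3.10]{vdvw}, $Z_n\to Z+D_b$ in distribution. This gives both limits.

Put $y(x)=\E\{b(x,\eps)\phi(\eps)\}$. As $b$ is a direction, $D_b=\E\{y(X)\otimes\psi(X)\}$. A finite signed measure is determined by its integral against $\psi$, or against $\phi$, because the even and odd parts of that integral give its Fourier transform. Hence $\Pi_kD_b=0$ if and only if $y(X)\in V_k$ almost surely. Under (A.8), $f_+$ is integrable, $b_{ij}\in L_2(P_\eps)$, and $\partial_u^i\partial_v^{j-i}f_{(u,v)}=b_{ij}f$ at $u=v=0$. Differentiating $\E\phi\{(1+u)\eps+v\}=\int\phi f_{(u,v)}$ gives $d_{ij}=\E\{b_{ij}(\eps)\phi(\eps)\}$. So $y(x)\in V_k$ if and only if $b(x,\cdot)$ is in the span of the $b_{ij}$, $(i,j)\in J_k$.
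\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fits}]
The expected number of training points in a cube is at least $cn^{7\gamma/8}$. By Chernoff's bound, all cubes contain $Kn_1$ points with probability tending to one. We may therefore compute the fits from the first $Kn_1$ points of each cube in an infinite i.i.d.\ sequence. Different cubes are then independent, and the groups within a cube are i.i.d.

By (A.6), the expected Gram matrices have eigenvalues bounded away from zero. By Hoeffding's inequality, the same holds for each sample Gram matrix outside an event of probability $Ce^{-cn_1}$. Outside this event the fit at $x$ is a linear smoother that reproduces polynomials of degree less than $s$ and has weights bounded by $C/n_1$. The weights are always bounded by $Cn/n_1$.

(a) Put $\kappa=h^s+n_1^{-1/2}$. The choice of $\gamma$ and $K$ gives
\begin{equation}\label{kappa}
h^s=o(\tau),\qquad\kappa^{K+1}=o(n^{-1/2}).
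\end{equation}
Let $\zeta(x)\in\R^2$ be the error of one group's fit of $(m,m^2+\sigma^2)$ at $x$, and let $\bar\zeta_\nu(x)$ be the average error of the first $\nu$ groups. Taylor's formula and the Marcinkiewicz--Zygmund inequality give
\[
|\E\zeta(x)|\le Ch^s,\qquad\E|\zeta(x)|^r\le C_r\kappa^r\quad(r\ge1).
\]
These bounds and those below are uniform in $x$ and over $\F(s,L)$.

There is $c_0>0$ such that, for large $n$, on the event $\{|\bar\zeta_\nu(x)|\le c_0\}$,
\[
(u_\nu,v_\nu)(x)=\Big(\frac{\sigma}{(\sigma^2+z_2-2mz_1-z_1^2)^{1/2}}-1,\ \frac{-z_1}{(\sigma^2+z_2-2mz_1-z_1^2)^{1/2}}\Big),\qquad z=\bar\zeta_\nu(x).
\]
This function of $z$ vanishes at zero, and each of its derivatives is bounded on $|z|\le c_0$. The complementary event has probability smaller than any power of $1/n$, and $|u_\nu|+|v_\nu|\le Cn^{1/2}(1+|\bar\zeta_\nu|)$ always holds. Consequently $\E(|u_\nu(x)|+|v_\nu(x)|)^r\le C_r\kappa^r$. With \eqref{kappa}, this proves (A.3)(i).

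Fix $(i,j)\in J_K$. Let $P_x$ be the Taylor polynomial of degree $K$, in $z$, of $u^iv^{j-i}/\{i!(j-i)!\}$. It has no terms of degree less than $j$, and
\[
\E M_{ij}(x)=\sum_\nu a_\nu\E P_x\{\bar\zeta_\nu(x)\}+O(\kappa^{K+1}).
\]
A mixed moment of order $r\ge1$ of $\bar\zeta_\nu$ is a linear combination of the numbers $\nu(\nu-1)\cdots(\nu-t+1)/\nu^r$, $1\le t\le r$. The coefficient for $t=r$ is the corresponding monomial in $\E\zeta$. Hence $\E P_x(\bar\zeta_\nu)$ is a polynomial in $1/\nu$ of degree at most $K-1$, with constant term $P_x(\E\zeta)$. The $a_\nu$ are the Lagrange weights for extrapolation from $1,1/2,\dots,1/K$ to zero. Therefore
\[
\E M_{ij}(x)=P_x\{\E\zeta(x)\}+O(\kappa^{K+1})=O(h^{sj})+o(n^{-1/2})=o(\tau^{\min(j,k+1)}).
\]

Both integrals in (A.3)(ii) are sums of $h^{-p}$ independent contributions, one from each cube. Each contribution has second moment at most $Ch^{2p}\kappa^{2j}$. The standard deviations of the integrals are thus at most
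\[
Ch^{p/2}\kappa^j\le C(h^{sj}+h^{p/2}n_1^{-j/2}).
\]
Here $h^{sj}=o(\tau^j)$. The second term is $O(n^{-1/2+\gamma/8})=o(\tau)$ for $j=1$, and $O(n^{-1/2-\gamma/4})$ for $j\ge2$. This proves (A.3)(ii).

(b) Fix $x$, and let $\bar\Lambda$ be the average of $1+\Lambda(Y)^2$ over the $Kn_1$ points of its cube. All moments of $\bar\Lambda$ are bounded uniformly in $n$ and $x$. Suppose that none of the $K$ Gram matrices of the cube is exceptional. Then the polynomial fits at $x$ and their first two $\vt$-derivatives are bounded by $C\bar\Lambda$. The smoother weights sum to one. By uniform continuity, the means of the fits given the design are therefore within $o(1)$ of $(m_\vt,m_\vt^2+\sigma_\vt^2)(x)$, uniformly in $\vt$ and $x$.

The centered fits have $r$th moments $O(n_1^{-r/2})$ at each $\vt$, and they are Lipschitz in $\vt$ with constant $C\bar\Lambda$. Using a grid of mesh $n_1^{-1/4}$ in $\Theta$, we see that their suprema have $r$th moments $O(n_1^{-r/4})$ for $r\ge q$. So, outside an event of probability smaller than any power of $1/n$, we have $\inf_\vt(\wh\mu_{\nu,\vt}-\wh m_{\nu,\vt}^2)(x)\ge c$. Then $e_{\nu,\vt}(y,x)$ and its first two derivatives are bounded by $C\{1+\Lambda(y)\}\bar\Lambda^C$. On the exceptional events the same bound holds with an extra factor $n^C$, so their contribution to any moment tends to zero. Integration over $(y,x)$ gives the envelope bound in (A.4). Together with the convergence of the fits, it also gives $\E\|e_{\nu,\vt}-\eps_\vt\|_1\to0$.
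\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Hel^2(F,F')=\int(\sqrt F-\sqrt{F'})^2$. This is jointly convex and subadditive over products, and the total variation distance is at most $\Hel$.

\emph{Step 1: reduction.} Let $b'$ be bounded and continuous with $\E(b'\mid X)=0$. Such functions approximate $b$ in $L_2$. We have $(\sqrt{1+t}-\sqrt{1+t'})^2\le(t-t')^2/(1+t')$. Hence replacing $b_n$ by $b'$ in \eqref{local} changes every rejection probability by at most $\|b-b'\|_{L_2}+o(1)$. Also, the functions
\[
b^\circ(x,e)=\sum_{(i,j)\in J_k}a_{ij}(x)b_{ij}(e)
\]
with continuous $a_{ij}$ are dense in $\Sk_k$. It suffices to prove the bound $\alpha+\|b'-b^\circ\|_{L_2}/2$ when $b_n=b'$.

\emph{Step 2: two priors.} Divide $[0,1]^p$ into cubes of side $h$, where now $h^{-1}=\lceil(n\log n)^{1/p}\rceil$, so that $nh^p\to0$. Let $\chi$ be a smooth function with values in $[0,1]$ that vanishes near the faces of the cubes and equals one at distance at least $h/\log n$ from them. We choose it with $r$th derivatives of order $(\log n/h)^r$.

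In case (ii) take $\delta=\delta_n$. In case (i) take $m_0=0$, $\sigma_0=1$ and $\delta=n^{-\gamma}$ with $s/p<\gamma<1/(2k)$. Attach to each cube a vector $\eta\in[-1,1]^2$, and on that cube put
\[
(u,v)=\delta\chi\eta,\qquad\sigma=\sigma_0(1+u),\qquad m=m_0+\sigma_0v .
\]
In case (i) the $C^s$ norms of $u$ and $v$ are $O\{\delta(\log n/h)^s\}=o(1)$. So in both cases $(m,\sigma)\in\F_n$ for large $n$. Given $X$, observing $Y$ is equivalent to observing $\{\T_{\vt_0}(Y)-m_0\}/\sigma_0=(1+u)\eps+v$.

Let $d\eta$ denote the uniform probability measure on $[-1,1]^2$. The monomials are linearly independent, so there are polynomials $\pi_{ij}$, $(i,j)\in J_k$, with
\begin{equation}\label{dual}
\int\pi_{ij}(\eta)\,\eta_1^{i'}\eta_2^{j'-i'}d\eta=i!\,(j-i)!\;1\{(i',j')=(i,j)\},\qquad0\le i'\le j'\le k .
\end{equation}
For the cube with center $\bar x$, put
\[
t(\eta)=n^{-1/2}\sum_{(i,j)\in J_k}\delta^{-j}a_{ij}(\bar x)\pi_{ij}(\eta).
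\]
Then $\int t\,d\eta=0$, and $t\to0$ uniformly because $n^{1/2}\delta^k\to\infty$. Under the null, draw the vectors $\eta$ independently with densities $1+t$, and let $\eps$ be independent of $X$. Under the alternative, draw them independently and uniformly, and let $\eps$ have conditional density $f(1+n^{-1/2}b')$. The design has the same law in both mixtures. Given the design, both mixtures are products over the cubes.

\emph{Step 3: a bound for one cube.} Suppose that a cube contains the design points $x_1,\dots,x_r$. Let $F_0$ and $F_1$ be the joint densities of its observations under the two mixtures. Put
\[
F^\eta(e_1,\dots,e_r)=\prod_{l=1}^rf_{\delta\chi(x_l)\eta}(e_l),\qquad\bar F=\int F^\eta d\eta\ge\prod_{l=1}^rf_-(e_l).
\]
Then $F_0-\bar F=\int F^\eta t\,d\eta$. The derivatives of order $j\le k+1$ of $F^\eta$ in $\eta$ are bounded by $\delta^jr^j\prod_lf_+(e_l)$. By \eqref{dual}, $\pi_{ij}$ annihilates polynomials of degree less than $j$. Taylor's formula therefore gives $|F_0-\bar F|\le Cn^{-1/2}r^k\prod_lf_+(e_l)$. By (A.8),
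\[
\Hel^2(F_0,\bar F)\le\int(F_0-\bar F)^2/\bar F\le C^r/n .
\]
Convexity, subadditivity and invariance under affine maps give $\Hel^2(\bar F,F_1)\le r\|b'\|_\infty^2/n$. Hence
\begin{equation}\label{cell}
\Hel^2(F_0,F_1)\le C^r/n .
\end{equation}

\emph{Step 4: summation over the cubes.} The expected number of cubes with $r$ points is at most $h^{-p}(Cnh^p)^r/r!$. By \eqref{cell}, the cubes with $r\ge2$ contribute $O(nh^p)=o(1)$ to the expected sum of squared Hellinger distances. The cubes with a single point $x$ at which $\chi(x)<1$ contribute at most $C\Prob\{\chi(X)<1\}=O(1/\log n)$.

It remains to consider a single point $x$ with $\chi(x)=1$. Define $F_0$, $F_1$ and $\bar F$ for every $x$ by the formulas for this case. For fixed $(x,e)$, all three densities tend to $f(e)$. Expanding to order $j$ in the term containing $\pi_{ij}$, and using \eqref{dual} and the continuity of $a_{ij}$, we get $\sqrt n(F_0-\bar F)\to b^\circ f$. Moreover
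\[
\sqrt n(F_1-\bar F)(e)=\int f_{\delta\eta}(e)\,b'\Big(x,\frac{e-\delta\eta_2}{1+\delta\eta_1}\Big)d\eta\to b'(x,e)f(e).
\]
Both differences are bounded by $Cf_+$, and $F_0\ge f_-/2$ for large $n$. Thus $n(\sqrt{F_1}-\sqrt{F_0})^2$ is bounded by $Cf_+^2/f_-$ and tends to $(b'-b^\circ)^2f/4$. By dominated convergence in $(x,e)$, the remaining cubes contribute at most $\|b'-b^\circ\|_{L_2}^2/4+o(1)$.

The total variation distance between the mixtures is therefore at most $\|b'-b^\circ\|_{L_2}/2+o(1)$. The smallest power over $\F_n$ is at most the rejection probability under the alternative mixture. The rejection probability under the null mixture is at most $\alpha+o(1)$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Take $(\vt_n,\Pi)=(\wh\vt,\Pi_*)$ for Test I and $(\vt_n,\Pi)=(\vt_0,\Pi_k)$ for Test II. By (A.3)(i), and for Test I also by (A.4), we have $n^{-1}\sum_l\|\wh\xi_l(\vt_n)-\xi_l\|^2=o_P(1)$. So $Z^*(\vt_n)$ differs from $n^{-1/2}\sum_lU_l\xi_l$ by a term with conditional second moment $o_P(1)$. Given the data, the latter sum is Gaussian. Its covariance operator converges almost surely to that of $Z$ in trace norm, by the strong law of large numbers. Hence the conditional law of $Z^*(\vt_n)$ converges weakly to that of $Z$, in probability.

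Relation \eqref{equiv} holds at $\vt_n$. With Lemma~\ref{lem:norm}(ii) it gives $Q_k(g;\vt_n)^{1/2}=\|\Pi_kg\|+o_P(1)\|g\|$, uniformly in $g$. For Test I, $\partial\wh G(\wh\vt)=\Gamma+o_P(1)$ and $\Pi_k\Gamma$ is injective. The minimizing $\theta$ below is therefore $O_P(1)\|g\|$, and
\[
\min_\theta Q_k\{g+\partial\wh G(\wh\vt)\theta;\wh\vt\}^{1/2}=\|\Pi_*g\|+o_P(1)\|g\|
\]
uniformly in $g$. In both cases the bootstrap law thus converges to that of $\|\Pi Z\|^2$.

The vectors $\phi(e)$, $e\in\R$, are linearly independent. By (A.2), the covariance of $\phi(\eps)$ therefore has infinite rank, and that of $\psi(X)$ is not zero. It follows that $\Pi Z$ is not degenerate. So the distribution function of $\|\Pi Z\|^2$ is continuous, and it is strictly increasing on $[0,\infty)$. The critical values $c^*$ and $c^*(\vt_0)$ converge in probability to the respective $(1-\alpha)$-quantiles. Theorem~\ref{thm:null} now gives (a). It also gives (b), because Test II can reject only if $\Delta_{n,k}(\vt_0)>c^*(\vt_0)$.

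For (c), the $\wh\xi_l(\vt)$ are bounded by a constant. By Markov's inequality, all critical values are at most $C/\alpha$. Theorem~\ref{thm:alt}(a) then applies.

For (d), contiguity shows that the critical values have the same limits under \eqref{local}. The vector $\Pi D_b=\E(b\,\Pi\xi_1)$ is orthogonal to the kernel of the covariance of $\Pi\xi_1$. In an eigenbasis, $\|\Pi(Z+D_b)\|^2$ therefore has the law of $\sum_j(\lambda_j^{1/2}U_j+t_j)^2$, where $\lambda_j>0$ and $\sum_jt_j^2=\|\Pi D_b\|^2$. At each positive argument, the distribution function of the $j$th term is strictly decreasing in $|t_j|$. Hence the null quantile is exceeded with probability greater than $\alpha$ exactly when some $t_j\ne0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $1\le k<p/(2s)<k+1$. By Theorem~\ref{thm:fits}(a), Theorem~\ref{thm:boot}(b) and (d) apply along every sequence in $\F(s,L)$. Their limits do not depend on the sequence, so size and power converge uniformly. Theorem~\ref{thm:alt}(b) now shows that (iii) implies (ii). Clearly (ii) implies (i). Finally, (i) implies (iii) by Theorem~\ref{thm:lower}(i).
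\end{proof}

\begin{thebibliography}{99}

\bibitem[Bonhomme et~al.(2026)]{bjnw} Bonhomme, S., Jochmans, K., Newey, W.~K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

\bibitem[Bonhomme et~al.(2024)]{bjw} Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

\bibitem[Box and Cox(1964)]{box} Box, G.~E.~P. and Cox, D.~R. (1964). An analysis of transformations. \emph{J. Roy. Statist. Soc. B} 26, 211--252.

\bibitem[Chesher(1991)]{chesher} Chesher, A. (1991). The effect of measurement error. \emph{Biometrika} 78, 451--462.

\bibitem[Einmahl and Van Keilegom(2008)]{einmahl} Einmahl, J.~H.~J. and Van Keilegom, I. (2008). Specification tests in nonparametric regression. \emph{J. Econometrics} 143, 88--102.

\bibitem[Escanciano(2026)]{escanciano} Escanciano, J.~C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.

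\bibitem[Evdokimov and Zeleneev(2023)]{evdokimov} Evdokimov, K.~S. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. Preprint.

\bibitem[Fan et~al.(2015)]{fan} Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 1497--1541.

\bibitem[Hl\'avka et~al.(2011)]{hlavka} Hl\'avka, Z., Hu\v{s}kov\'a, M. and Meintanis, S.~G. (2011). Tests for independence in non-parametric heteroscedastic regression models. \emph{J. Multivariate Anal.} 102, 816--827.

\bibitem[Hu\v{s}kov\'a et~al.(2018)]{hmnp} Hu\v{s}kov\'a, M., Meintanis, S.~G., Neumeyer, N. and Pretorius, C. (2018). Independence tests in semiparametric transformation models. \emph{South African Statist. J.} 52, 1--13.

\bibitem[Hu\v{s}kov\'a et~al.(2019)]{hmp} Hu\v{s}kov\'a, M., Meintanis, S.~G. and Pretorius, C. (2019). Tests for validity of the semiparametric heteroskedastic transformation model. arXiv:1901.02744.

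\bibitem[Linton et~al.(2008)]{linton} Linton, O., Sperlich, S. and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. \emph{Ann. Statist.} 36, 686--718.

\bibitem[Mackey et~al.(2018)]{mackey} Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. 35th International Conference on Machine Learning}. arXiv:1711.00342.

\bibitem[Neumeyer et~al.(2016)]{neumeyer} Neumeyer, N., Noh, H. and Van Keilegom, I. (2016). Heteroscedastic semiparametric transformation models: estimation and testing for validity. \emph{Statist. Sinica} 26, 925--954.

\bibitem[Robins et~al.(2008)]{robins08} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

\bibitem[Robins et~al.(2009)]{robins09} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

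\bibitem[Schucany et~al.(1971)]{schucany} Schucany, W.~R., Gray, H.~L. and Owen, D.~B. (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66, 524--533.

\bibitem[van der Vaart and Wellner(1996)]{vdvw} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem[Wang et~al.(2008)]{wang} Wang, L., Brown, L.~D., Cai, T.~T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.

\bibitem[Waterman and Lindsay(1996)]{waterman} Waterman, R.~P. and Lindsay, B.~G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1--13.

\bibitem[Wornbard et~al.(2026)]{wornbard} Wornbard, J., Shen, Z., Meunier, D. and Gretton, A. (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

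\bibitem[Yeo and Johnson(2000)]{yeo} Yeo, I.-K. and Johnson, R.~A. (2000). A new family of power transformations to improve normality or symmetry. \emph{Biometrika} 87, 954--959.

\end{thebibliography}

\end{document}
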